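\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\e{\varepsilon}
\newcommand{\sg}[1]{\|#1\|_{\rm sg}}
\newcommand{\pf}{\noindent{\bf Proof.}--- }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{Concentration of Measure for the\\ Generalized Gaussian Unitary Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

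We study Hermitian $n\times n$ matrices with density proportional to
$|\det X|^{2\mu}e^{-\tr X^2}$, for $0\le\mu\le\kappa n$ with $\kappa$ fixed.
For $\mu\ge\frac12$ this measure satisfies no Poincar\'e inequality. We prove
that every $1$-Lipschitz function of $X$ is a $\frac12$-H\"older function of
the number of positive eigenvalues, up to a subgaussian error of order one. We
deduce that the best variance parameter in the Gaussian concentration
inequality has the exact order
$$1+\frac{\mu^2}{n}\sqrt{\log\Big(2+\frac n{1+\mu}\Big)}.$$
In this range of $\mu$, concentration is therefore dimension free if and only
if $\mu=O\big(n^{1/2}(\log n)^{-1/4}\big)$.

\section{Introduction}

A Lipschitz function of a matrix from the Gaussian unitary ensemble has
Gaussian tails, with a constant independent of the dimension. This follows from
the logarithmic Sobolev inequality, and it extends to uniformly convex
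potentials (Guionnet, Zeitouni 2000 \cite{GZ}), (Chafa\"\i, Lehec 2020
\cite{CL}).

The generalized ensemble of (Bouali 2014 \cite{B}) carries the extra weight
$|\det X|^{2\mu}$, where $\mu$ may grow with $n$. The weight opens a gap in the
spectrum around the origin. Proposition 3.5 of \cite{B} asserts that the
eigenvalues still satisfy the logarithmic Sobolev inequality of the case
$\mu=0$. The Hessian bound given there is correct, but it holds on a set which
is not convex, and it controls the measure only when the number of positive
eigenvalues is fixed. The inequality is in fact false for $\mu\ge\frac12$, with
any constant. We ask what remains of its main consequence. \emph{How large can
$\mu$ be before dimension free concentration is lost, and which Lipschitz
functions are responsible for the loss?}

We answer both questions for $0\le\mu\le\kappa n$, which covers the regime of
\cite{B}. The threshold is $\mu\asymp n^{1/2}(\log n)^{-1/4}$. It lies far above
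$\mu=\frac12$, where the Poincar\'e inequality already fails, and far below
$\mu\asymp n$, where the limit of the spectrum ceases to be the semi-circle law.

The closest results known to us are the following. Linear statistics of
orthogonal polynomial ensembles concentrate without any convexity (Breuer,
Duits 2014 \cite{BD}). For regular potentials with several cuts at macroscopic
distance, the numbers of eigenvalues in the cuts contribute a discrete Gaussian
term to smooth linear statistics (Shcherbina 2013 \cite{S}), (Borot, Guionnet
2024 \cite{BG}). For $\mu=0$ the number of positive eigenvalues has variance of
order $\log n$ (Majumdar, Nadal, Scardicchio, Vivo 2009 \cite{MNSV}), (Witte,
Forrester 2012 \cite{WF}). A mixture of measures can concentrate well and yet
have bad Sobolev constants (Chafa\"\i, Malrieu 2010 \cite{CM}); as in that
work, we compare the components of a mixture in a transport distance. None of
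these results gives the concentration constant for all Lipschitz functions of
the matrix, or follows it while the gap opens.

In section 2 we state the theorems, and we use orthogonal polynomials to locate
the spectrum and to estimate the variance of the number of positive eigenvalues.
In section 3 we prove the main estimate, which measures how far the spectrum
moves when this number is prescribed, and we deduce the theorems. We do not
treat the case $\mu/n\to\infty$, and we do not decide whether a dimension free
logarithmic Sobolev inequality holds for $0<\mu<\frac12$.

Let $H_n$ be the space of Hermitian $n\times n$ matrices with the norm
$(\tr X^2)^{1/2}$, and let $X$ have the law
$$\P_{n,\mu}(dX)=\frac1{Z_{n,\mu}}|\det X|^{2\mu}e^{-\tr X^2}\,dX .$$
Throughout the paper $\kappa>0$ is fixed, $n\ge1$ and $0\le\mu\le\kappa n$. The
letters $c,C$ denote positive constants depending only on $\kappa$, and
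$A\asymp B$ means $cB\le A\le CB$. We use the subgaussian norm
$\sg Z=\inf\{s>0:\E e^{Z^2/s^2}\le2\}$, and we put
$$\sigma(n,\mu)=\sup\big\{\sg{F(X)-\E F(X)}\ :\ F:H_n\to\R\text{ is $1$-Lipschitz}\big\}.$$
Up to a universal factor, this is the least $\sigma$ such that
$\P(|F-\E F|>r)\le2e^{-r^2/\sigma^2}$ for all these $F$ and all $r>0$.

\section{Statistical distribution of the positive eigenvalues}

By the Weyl integration formula, the eigenvalues $x_1>\dots>x_n$ of $X$ have a
law $\gamma$ with density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_i|x_i|^{2\mu}e^{-x_i^2}.$$
Let $N(I)$ be the number of eigenvalues in a set $I$, let $N=N((0,\infty))$, and
let $T=\sum x_i$. Put
$$a=\sqrt{\tfrac n2+\mu}-\sqrt{\tfrac n2},\qquad
b=\sqrt{\tfrac n2+\mu}+\sqrt{\tfrac n2},\qquad S=[-b,-a]\cup[a,b].$$
Then $ab=\mu$, $b\asymp\sqrt n$ and $a\asymp\mu/\sqrt n$. Before scaling, the
generalized semi-circle law of \cite{B} is the measure of mass $n$ on $S$ with
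density
$$\rho(t)=\frac{\sqrt{(t^2-a^2)(b^2-t^2)}}{\pi|t|}=\frac1\pi\sqrt{2n-(t-\mu/t)^2}.$$
We write $\rho(I)=\int_I\rho$.

If $d$ eigenvalues cross the gap $(-a,a)$, the vector $x$ moves by at least
$2a\sqrt d$. This leads to the class
$${\cal G}=\big\{g:\{0,\dots,n\}\to\R\ :\ |g(k)-g(l)|\le2a\sqrt{|k-l|}\ \text{ for all }k,l\big\}.$$
The first theorem says that these crossings are the only obstruction to
concentration.

\begin{theorem}\label{t1}--- Let $0\le\mu\le\kappa n$. For every $1$-Lipschitz
function $F$ on $H_n$ there is $g\in{\cal G}$ such that
$$\sg{F(X)-g(N)}\le C.$$
Conversely, for every $g\in{\cal G}$ this inequality holds for some
$1$-Lipschitz function $F$ which is invariant under unitary conjugation.
\end{theorem}

\begin{theorem}\label{t2}--- For $0\le\mu\le\kappa n$,
$$\sigma(n,\mu)^2\asymp1+\frac{\mu^2}n\sqrt{\log\Big(2+\frac n{1+\mu}\Big)},$$
and the same holds if the supremum defining $\sigma$ is restricted to invariant
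functions. In particular, if $0\le\mu_n\le\kappa n$, the sequence
$\sigma(n,\mu_n)$ is bounded if and only if
$\mu_n=O\big(n^{1/2}(\log n)^{-1/4}\big)$.
\end{theorem}

For $\mu=0$ the class ${\cal G}$ consists of the constants, and we recover
Gaussian concentration. In all cases $\sigma^2\le Cn$. By the Borel--Cantelli
lemma this suffices for the almost sure convergence in
\cite[Proposition 3.7]{B}, which can also be obtained from \cite{BD}.

The next statement shows that Theorem \ref{t2} cannot come from a Sobolev type
inequality. Its proof is the classical capacity argument; compare (Suzuki,
Tashiro 2025 \cite{ST}) for collisions between eigenvalues.

\begin{proposition}--- If $\mu\ge\frac12$, there is no finite $A$, even
depending on $n$ and $\mu$, such that $\Var F\le A\,\E|\nabla F|^2$ for all
bounded invariant Lipschitz functions $F$. Hence no logarithmic Sobolev
inequality holds either.
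\end{proposition}

\pf On $(0,1)$ the density of $x_n$ is $O(t^{2\mu})$, hence $O(t)$. Let $F_\e$ be
equal to $0$ for $x_n\le\e^2$, to $1$ for $x_n\ge\e$, and to
$\log(x_n/\e^2)/\log(1/\e)$ in between. As $\e\to0$ we have
$\E|\nabla F_\e|^2=O(1/\log(1/\e))$, while $\Var F_\e\to\P(N=n)\P(N<n)>0$.\qed

We shall use three standard facts.

\medskip\noindent
(F1) Under a probability density $e^{-|x|^2-U(x)}$ on $\R^m$, with $U$ convex
and possibly infinite, every $1$-Lipschitz $f$ satisfies
$\P(|f-\E f|>r)\le2e^{-r^2}$ (see \cite[section 3]{CL}).

\medskip\noindent
(F2) Under the Haar measure of $U(n)$, every $f$ which is $L$-Lipschitz for the
Hilbert--Schmidt norm satisfies $\P(|f-\E f|>r)\le2e^{-nr^2/(12L^2)}$ (Meckes,
Meckes 2013 \cite{MM}).

\medskip\noindent
(F3) For a determinantal process whose kernel is an orthogonal projection of
finite rank, the number $B$ of points in a set is distributed as a sum of
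independent Bernoulli variables (Hough, Krishnapur, Peres, Vir\'ag 2006
\cite{HKPV}). If $v=\Var B$, it follows that $v\le\E B$, $|\E(B-\E B)^3|\le v$ and
$\E(B-\E B)^4\le v+3v^2$. The H\"older and Bernstein inequalities give
\begin{equation}\label{bern}
\E|B-\E B|\ge\frac v{\sqrt{1+3v}},\qquad \P(|B-\E B|\ge r)\le2e^{-r^2/(2v+r)}.
\end{equation}

\subsection{Orthogonal polynomials method}

We need slightly more general weights than $|x|^{2\mu}e^{-x^2}$, namely
$$W(x)=|x|^{2\mu}e^{-x^2+V(x)}\big(\1_{x>0}+e^{-\theta}\1_{x<0}\big),$$
where $\theta\in[0,\infty]$ and $V$ is a bounded $C^1$ function with
$|xV'(x)|\le n$. Let $p_k$ be the orthonormal polynomials for $W$ and let
$\psi_k=p_k\sqrt W$. The ensemble $\prod_{i<j}(x_i-x_j)^2\prod W(x_i)$ is
determinantal with projection kernel $K(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)$, and
\begin{equation}\label{cov}
\begin{aligned}
\Cov\Big(\sum f(x_i),\sum g(x_i)\Big)
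&=\frac12\iint(f(x)-f(y))(g(x)-g(y))K(x,y)^2\,dx\,dy\\
&=\big\langle(1-K)fK,(1-K)gK\big\rangle_{\rm HS}.
\end{aligned}
\end{equation}
These formulas are the basis of the variance bounds in \cite{BD}. In particular
\begin{equation}\label{covN}
\Cov\Big(\sum f(x_i),N\Big)=\iint_{x<0<y}(f(y)-f(x))K(x,y)^2\,dx\,dy.
\end{equation}
From $\int(x\psi_k^2)'=0$ and $\int xp_k'p_kW=k$ we get
\begin{equation}\label{mom}
\int x^2\psi_k^2=k+\mu+\frac12+\frac12\int xV'\psi_k^2 .
\end{equation}
Put $G(z)=\sum(z-x_i)^{-1}$, $m(z)=\E G(z)$ and $\ell(t)=\log(2+\sqrt n/t)$.

\begin{lemma}\label{ker}--- For all these weights, for $\im z>0$ and $t>0$,
\begin{enumerate}
\item $\E|G(z)-m(z)|^2\le(\im z)^{-2}$,
\item $\Cov(T,N)\le C\sqrt n$,
\item $\displaystyle\iint\frac{(x-y)^2}{(t+|x|+|y|)^2}K(x,y)^2\,dx\,dy\le C\ell(t)$.
\end{enumerate}
\end{lemma}

\pf 1) If $\deg p<n$, then $p(x)/(z-x)$ is the sum of $p(z)/(z-x)$ and a
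polynomial of degree less than $n$. So $(1-K)(z-x)^{-1}K$ has rank at most one.
Its Hilbert--Schmidt norm equals its operator norm, which is at most $1/\im z$.

2) The operator $(1-K)xK$ has rank one and norm
$\alpha_n=\int x\psi_{n-1}\psi_n$, and $\alpha_n^2\le Cn$ by (\ref{mom}). By
(\ref{cov}), $\Cov(T,N)\le\alpha_n$ and $\Var T=\alpha_n^2$.

3) For $z=i\eta$, the first assertion reads
$$\iint\frac{\eta^2(x-y)^2}{(x^2+\eta^2)(y^2+\eta^2)}K(x,y)^2\,dx\,dy\le2.$$
So the region $\eta\le t+|x|+|y|<2\eta$ contributes at most $50$ to the integral.
We use this for $\eta=t,2t,4t,\dots$ as long as $\eta\le\sqrt n$. On the remaining
region $t+|x|+|y|\ge\sqrt n$, and its contribution is at most
$2\Var T/n\le C$.\qed

When $V=0$ we also have the loop equation, a tool which goes back in this
context to (Johansson 1998 \cite{J}). Integrate by parts in each variable
against $x_i/(z-x_i)$. This function vanishes at $0$, so the jump of $W$ gives
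no boundary term, and we obtain
$\E[zG^2+2\mu G-2(z^2G-nz-T)]=0$. With $\zeta=z-\mu/z$ and
$\Gamma=\E(G-m)^2$, this is
\begin{equation}\label{loop}
(\zeta-m)^2=\zeta^2-2n-\frac{2\E T}z-\Gamma,\qquad|\Gamma|\le(\im z)^{-2}.
\end{equation}
To pass from $m$ to counting functions we use the inequality behind Pleijel's
formula \cite{Pl}: for $s\in\R$ and $\eta>0$,
\begin{equation}\label{ple}
\Big|\frac\pi2\,{\rm sign}(s)-\int_\eta^\infty\frac{s\,dy}{s^2+y^2}
-\frac{\eta s}{s^2+\eta^2}\Big|\le\frac{\pi\eta^2}{s^2+\eta^2}.
\end{equation}
Indeed the integral is $\arctan(s/\eta)$. For $s>0$ and $\tau=\arctan(\eta/s)$,
the left side is $\int_0^\tau2\sin^2\le\pi\sin^2\tau$.

In the rest of this section $V=0$ and $\theta=0$. Then $\psi_k$ is the
generalized Hermite function. It has the parity of $k$, and its expression by
Laguerre polynomials (see \cite{B}, \cite{R}) gives, for $x\ne0$,
\begin{equation}\label{ode}
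\psi_k''=Q_k\psi_k,\qquad Q_k=x^2+\frac{\lambda_k}{x^2}-(2k+2\mu+1),\qquad
\lambda_k=\mu^2-(-1)^k\mu.
\end{equation}
We have $x\psi_k=\alpha_{k+1}\psi_{k+1}+\alpha_k\psi_{k-1}$ with $\alpha_0=0$. By
(\ref{mom}), $\alpha_k^2=k/2$ for even $k$ and $\alpha_k^2=k/2+\mu$ for odd $k$.

For $\mu=0$ the next lemma is due to (G\"otze, Tikhomirov 2005 \cite{GT}). We
include a proof because we need it uniformly in $\mu$.

\begin{lemma}\label{count}--- For every interval $I$, $|\E N(I)-\rho(I)|\le C$.
\end{lemma}

\pf By symmetry and monotonicity it suffices to take $I=(t,\infty)$ with
$t\in[a,b]$. The Stieltjes transform $m_*$ of $\rho$ satisfies
$(\zeta-m_*)^2=\zeta^2-2n$. Here $\E T=0$, and both $\zeta-m$ and $\zeta-m_*$ lie
in the upper half plane. So (\ref{loop}) gives, for $z=t+i\eta$,
$$|m-m_*|\le\frac1{\eta^2\im(\zeta-m_*)}.$$
Let $\bar\rho(\eta)$ be the maximum of $\rho$ on $J=[a,b]\cap[t-\eta,t+\eta]$. The
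function $\rho^2$ is concave on $[a,b]$, hence so is $\rho$, and
$\bar\rho(s\eta)\le\sqrt s\,\bar\rho(\eta)$ for $s\ge1$. If $\eta\le b-a$, then
$|J|\ge\eta$ and $\rho(J)\ge\eta\bar\rho(\eta)/2$. If $\eta\ge b-a=\sqrt{2n}$,
then $\eta\ge\bar\rho(\eta)$. In both cases
$$\im(\zeta-m_*)\ge\eta+\frac{\rho(J)}{2\eta}\ge\frac{\bar\rho(\eta)}4.$$
Define $\eta_0$ by $\eta_0\bar\rho(\eta_0)=1$. Then $|m-m_*|\le4\eta_0/\eta^2$ for
$\eta\ge\eta_0$. Since $\rho$ is even, we also have
$$\eta_0|\im m_*(t+i\eta_0)|\le2\int_\R\frac{\eta_0^2}{s^2+\eta_0^2}
\Big(1+\frac{|s|}{\eta_0}\Big)^{1/2}\bar\rho(\eta_0)\,ds\le C.$$
Integrate (\ref{ple}), with $s=x-t$ and $\eta=\eta_0$, against $K(x,x)$ and
against $\rho(x)$. This bounds $\pi|\E N(I)-\rho(I)|$ by
$$\int_{\eta_0}^\infty|m-m_*|(t+i\eta)\,d\eta
+C\eta_0\big(|m-m_*|+|\im m_*|\big)(t+i\eta_0),$$
which is at most $C$.\qed

\begin{lemma}\label{out}--- Let $D=\big(\sum_i\dist(x_i,S)^2\big)^{1/2}$. Then
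$\sg D\le C$.
\end{lemma}

\pf We first bound $\E D^2$ by an Agmon type estimate. Let
$h=(\dist(\cdot,S)-1)_+$. Where $h>0$ we have
$(x^2-a^2)(x^2-b^2)\ge(|x|+a)(|x|+b)\ge\mu$, so that for $k<n$
$$Q_k\ge1+\frac{(x^2-a^2)(x^2-b^2)-\mu}{x^2}\ge1.$$
Moreover $(h^2\psi_k\psi_k')'\ge(Q_kh^2-h'^2)\psi_k^2$. Integration gives no
boundary term at $0$, since either $a<1$ and $h$ vanishes near $0$, or
$\mu=ab>1$. Hence $\int h^2\psi_k^2\le\int_{\R\setminus S}\psi_k^2$. Summing over
$k<n$ and using Lemma \ref{count}, we get $\E D^2\le4\E N(\R\setminus S)\le C$.

Next we use the decomposition of (Forrester 2006 \cite{F}), see also (Edelman,
La Croix 2015 \cite{EL}). For bounded even $f$, $\E\prod f(x_i)$ is proportional
to $\det\big(\int x^{i+j}fW\big)_{0\le i,j<n}$, which splits into an even and an
odd block. So $\{|x_i|\}$ is distributed as the union of two independent
families, of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, with densities
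proportional to
$$\prod_is_i^{2\nu}e^{-s_i^2}\prod_{i<j}(s_i-s_j)^2(s_i+s_j)^2,\qquad s_1>s_2>\dots>0,$$
for $\nu=\mu$ and $\nu=\mu+1$ respectively. Their joint law satisfies the
hypothesis of (F1), and $D$ is a $1$-Lipschitz function of these variables.\qed

\begin{proposition}\label{var}--- We have
$\displaystyle\Var N\asymp\log\Big(2+\frac n{1+\mu}\Big)$.
\end{proposition}

\pf The right side is $\ell(t_0)$ with $t_0=(1+\mu)/\sqrt n$. By (\ref{covN}),
$\Var N=\iint_{x<0<y}K^2$. Let $t=\max(a,n^{-1/2})$, so that $t\asymp t_0$. The
part $y\le t$ of the integral is at most $\E N((0,t])\le C$, by Lemma
\ref{count}. On the part $y>t$ we have $y-x\ge\frac12(t+|x|+|y|)$, and Lemma
\ref{ker} gives the upper bound.

For the lower bound, the Christoffel--Darboux formula and parity give
$$\Var N=\alpha_n^2\int_0^\infty\!\!\int_0^\infty
\frac{\big(\psi_n(x)\psi_{n-1}(y)+\psi_{n-1}(x)\psi_n(y)\big)^2}{(x+y)^2}\,dx\,dy.$$
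The cross term is nonnegative, because
$(x+y)^{-2}=\int_0^\infty se^{-sx}e^{-sy}ds$. Thus
\begin{equation}\label{low}
\Var N\ge n\int_0^\infty\!\!\int_0^\infty
\frac{\psi_n(x)^2\psi_{n-1}(y)^2}{(x+y)^2}\,dx\,dy.
\end{equation}
Let $k\in\{n-1,n\}$, $P=\psi_k^2$ and $f(x)=f_\eta(x)=x/\sqrt{x^2+\eta^2}$, where
$t_0\le\eta\le2t_0+\sqrt n$. By (\ref{ode}), $P'''=4Q_kP'+2Q_k'P$, hence
$$\big(fP''-f'P'+f''P-4Q_kfP\big)'=\big(f'''-4Q_kf'-2Q_k'f\big)P.$$
On $(0,\infty)$, $P$ is $x^{2\nu}$ times a smooth even function, with
$\nu\in\{\mu,\mu+1\}$ and $\lambda_k=\nu(\nu-1)$. In the bracket on the left the
terms of order $x^{2\nu-1}$ cancel, so the bracket is $O(x^{2\nu+1})$ at $0$.
Since $f/x^3-f'/x^2=f'/\eta^2$ and $f'''\le12f'/\eta^2$, integration gives
$$\int_0^\infty(xf+x^2f')P\le\Big(2k+2\mu+1+\frac{\lambda_k+3}{\eta^2}\Big)
\int_0^\infty f'P\le Cn\int_0^\infty f'P.$$
By (\ref{mom}) and the recurrence, $\int_\R x^2P\ge n/2$ and
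$\int_\R x^4P\le Cn^2$. The Paley--Zygmund inequality gives
$\int_{\sqrt n/2}^\infty P\ge c$, so the left side is at least $c\sqrt n$.
Therefore $\int_0^\infty f_\eta'P\ge c/\sqrt n$. Finally $f_\eta'\le1/\eta$, so for
$x\ge y>0$,
$$\int_0^\infty f_\eta'(x)f_\eta'(y)\frac{d\eta}\eta
\le\int_0^\infty\frac{d\eta}{(x^2+\eta^2)^{3/2}}=\frac1{x^2}\le\frac4{(x+y)^2}.$$
Inserting this in (\ref{low}), we obtain
$\Var N\ge c\int_{t_0}^{2t_0+\sqrt n}d\eta/\eta=c\,\ell(t_0)$.\qed

\section{Fluctuations of Lipschitz functions}

Let $\gamma_k$ be the law $\gamma$ conditioned on $N=k$, and let $\E_k$ be its
expectation. It lives on the convex set $x_1>\dots>x_k>0>x_{k+1}>\dots>x_n$ and
satisfies the hypothesis of (F1). This is what the Hessian computation of
\cite{B} proves. It remains to compare the measures $\gamma_k$ with one another.

We close the gap in the spectrum by putting
$$u(t)=\int_0^t\1_S(s)\,ds,\qquad y(x)=(u(x_1),\dots,u(x_n)),$$
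and we measure how unlikely the value $k$ is by
$$L_k=-\log\P\big(|N-\tfrac n2|\ge|k-\tfrac n2|\big).$$

\begin{proposition}\label{main}--- For $0\le k\le n$ there is a coupling of
$x\sim\gamma$ and $x'\sim\gamma_k$ such that
$$\E|y(x)-y(x')|^2\le C(1+L_k).$$
\end{proposition}

The proof needs two lemmas. The first makes the two spectra interlace. By itself
it would give a bound of order $(k-\frac n2)^2+\Var N$, which for typical $k$ is
too large by the factor $\Var N$. The second lemma recovers this factor.

\subsection{Coupling of the conditioned ensembles}

We use the method of monotone Markov chains (Holley 1974 \cite{H}), with a
discretization as in (Corwin, Hammond 2014 \cite{CH}).

\begin{lemma}\label{int}--- Let $0\le l\le k\le n$ and $d=k-l$. There is a
coupling of $x\sim\gamma_l$ and $x'\sim\gamma_k$ such that $x_i\le x_i'$ for all
$i$, and $x'_{i+d}\le x_i$ for $i\le n-d$.
\end{lemma}

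\pf For small $\e>0$, consider configurations of $n$ distinct sites in
$\e(\mathbb Z+\frac12)\cap[-1/\e,1/\e]$, weighted by the density of $\gamma$.
Define a Markov chain as follows. Choose uniformly a pair of neighbouring sites
$t\pm\e/2$ with $t\ne0$, and a uniform variable $\xi\in[0,1]$. If exactly one of
the two sites is occupied, put its particle on the right site when $\xi$ is less
than the conditional probability of that site given the other particles, and on
the left site otherwise. On the configurations with a given $N$ this chain is
irreducible, aperiodic and reversible for the weights.

Run two copies $x,x'$ with the same $t$ and $\xi$. Let $N_s,N_s'$ be their numbers
of particles to the right of $s$. We claim that for each integer $p$ the property
$$h(s):=N_s'+p-N_s\ge0\quad\text{for all }s$$
is preserved. It suffices to consider $s\in\e\mathbb Z$, where only the value at
$s=t$ can change. We always have
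$$\max(N_{t+\e},N_{t-\e}-1)\le N_t\le\min(N_{t-\e},N_{t+\e}+1),$$
and the two bounds coincide unless exactly one site of the pair is occupied. Each
bound for $x$ is at most the same bound for $x'$ plus $p$. So we may assume that
both copies have exactly one particle in the pair. Then $h(t-\e)=h(t+\e)$, and
there is nothing to prove unless this value is $0$. The logarithm of the odds of
the right site is a function of $t$ plus
$$2\sum_{|x_i-t|>\e}\chi(x_i),\qquad\chi(s)=\log\frac{s-t-\e/2}{s-t+\e/2}.$$
On $|s-t|>\e$ we have $\chi'>0$, and $\chi$ vanishes at infinity. Since
$h(t\pm\e)=0$, an integration by parts shows that the logarithm of the odds for
$x'$ exceeds that for $x$ by $2\int_{|s-t|>\e}\chi'h\ge0$. So the particle of $x'$
goes to the right whenever that of $x$ does. This proves the claim.

Start with $x$ on $n$ consecutive sites, $l$ of them positive, and with
$x_i'=x_i+d\e$. By the claim, used also with the two copies exchanged,
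$N_s\le N_s'\le N_s+d$ at all times. These are the required inequalities, and they
define a closed set. We let the time tend to infinity and then $\e$ tend to $0$,
along subsequences. The marginals converge to $\gamma_l$ and $\gamma_k$ by
convergence of Riemann sums.\qed

We shall measure the displacement by the linear statistic
$$\Phi=\sum_i\phi(x_i),\qquad\phi(t)=\int_0^t\frac{\1_S(s)}{\rho(s)}\,ds .$$
The function $\phi$ is odd and nondecreasing, and
$\phi(t)=\pi\arcsin\sqrt{(t^2-a^2)/(b^2-a^2)}$ on $[a,b]$. Hence
\begin{equation}\label{phi}
\int_\R d\phi=\pi^2,\qquad|\phi(t)|\le\frac{\pi^2|t|}{2b}\le\frac{C|t|}{\sqrt n}.
\end{equation}
Put $\Phi_k=\E_k\Phi$. By Lemma \ref{int}, $\Phi_k$ is nondecreasing in $k$.

\begin{lemma}\label{key}--- We have $\Cov(\Phi,N)\le C$ and, for $0\le k\le n$,
$$\big(k-\tfrac n2\big)\Phi_k\le C(1+L_k).$$
\end{lemma}

\pf For $s\in[0,\infty]$ let $\gamma^s$ be the probability proportional to
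$e^{sN}\gamma$, with $\gamma^\infty=\gamma_n$. A superscript $s$ will refer to this
law. It is one of the ensembles of section 2.1, and
$\frac d{ds}\E^sZ=\Cov^s(Z,N)$. By (\ref{covN}), (\ref{phi}) and Lemma \ref{ker},
\begin{equation}\label{cphi}
\Cov^s(\Phi,N)\le\frac C{\sqrt n}\Cov^s(T,N)\le C.
\end{equation}
For $s=0$ this is the first assertion.

For the second we may assume, by symmetry, that $j=k-\frac n2>0$. Choose
$\theta\in(0,\infty]$ such that $\E^\theta N=k$. Let $v(s)=\Var^sN$, and let
${\cal H}$ be the relative entropy of $\gamma^\theta$ with respect to $\gamma$. Then
\begin{equation}\label{jH}
j=\int_0^\theta v(s)\,ds,\qquad
{\cal H}=\int_0^\theta s\,v(s)\,ds=-\log\E e^{\theta(N-k)}\le L_k+\log2,
\end{equation}
where the case $k=n$, $\theta=\infty$ is obtained as a limit. So it is enough to
prove $j\Phi_k\le C(1+{\cal H})$.

\medskip
{\bf First step.} Let $M=\E^\theta T$ and $q=M/\sqrt n$. We show that
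\begin{equation}\label{jq}
jq\le C(1+{\cal H}).
\end{equation}
For $\eta>0$ write $m=\E^\theta G(i\eta)$ and
$$r(\eta)=-\re m=\E^\theta\sum_i\frac{x_i}{x_i^2+\eta^2}.$$
Both $M$ and $r(\eta)$ are nonnegative: they vanish when $\theta=0$, and they
increase with $\theta$ by (\ref{covN}). By (\ref{mom}) we have
$q^2\le\E^\theta|x|^2\le Cn^2$. Put
$$t_1=\frac{1+q}{\sqrt n},\qquad t=\frac{1+q+\mu}{\sqrt n}\le C\sqrt n,\qquad
A=\sum_i\arctan\frac{x_i}t,$$
and $\bar A=\E^\theta A=\int_t^\infty r(\eta)\,d\eta\ge0$.

With $\omega=\eta+\mu/\eta$, equation (\ref{loop}) at $z=i\eta$ becomes
$$m(m-2i\omega)=-2n+\frac{2iM}\eta-\Gamma,\qquad|\Gamma|\le\eta^{-2}.$$
Since $\im m\le0$ we have $|m-2i\omega|\ge|m|$. Taking the modulus and then the
imaginary part, we find for $\eta\ge t_1$
\begin{equation}\label{r}
|m|\le\sqrt{5n},\qquad
\Big|r(\eta)\big(\omega+|\im m|\big)-\frac M\eta\Big|\le\frac1{\eta^2}.
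\end{equation}
On $[t,2t+\sqrt n]$ we have $\omega\le C\sqrt n$, hence
$C\sqrt n\,r(\eta)\ge M/\eta-\eta^{-2}$. Integration over this interval gives
\begin{equation}\label{ql}
q\,\ell(t)\le C\bar A+1.
\end{equation}
If $\mu>0$, then (\ref{r}) gives $r\le(1+q)\sqrt n/\mu$ on $[t_1,t]$. Thus
$\int_{t_1}^tr\le1+q$, and this is trivially true for $\mu=0$. Now sum (\ref{ple})
over $s=x_i$, with $\eta=t_1$, and take the expectation. Using (\ref{r}),
(\ref{ql}) and $\ell(t)\ge\log2$, we get
\begin{equation}\label{j}
\pi j\le\int_{t_1}^\infty r+(1+\pi)t_1\sqrt{5n}\le\bar A+C(1+q)\le C(1+\bar A).
\end{equation}

It remains to bound $\bar A$. We have
$$\Big|\arctan\frac xt-\arctan\frac yt\Big|\le\frac{C|x-y|}{t+|x|+|y|}.$$
Indeed, let $|x|\ge|y|$. If $|x-y|\ge(t+|x|)/2$ this follows from boundedness, and
otherwise the derivative is at most $C/(t+|x|)$ between $x$ and $y$. For
$0\le s\le n$, apply (\ref{cov}) and Lemma \ref{ker} to the weight
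$|x|^{2\mu}e^{-x^2+s\arctan(x/t)}$. This gives
$\frac{d^2}{ds^2}\log\E e^{sA}\le C\ell(t)$. Since $\E A=0$, we obtain
$$\log\E e^{sA}\le C\ell(t)s^2 .$$
The same bound holds for $s>n$, because $|A|\le\pi n/2$. The entropy inequality
$s\bar A\le{\cal H}+\log\E e^{sA}$, optimized in $s>0$, yields
$\bar A^2\le C\ell(t){\cal H}$. Multiplying (\ref{ql}) by (\ref{j}), we conclude
that
$$jq\le\frac{C(1+\bar A)^2}{\ell(t)}\le C(1+{\cal H}).$$

{\bf Second step.} Integrating the first inequality of (\ref{cphi}) from $0$ to
$\theta$ gives $\E^\theta\Phi\le Cq$. By (\ref{jq}),
$j\,\E^\theta\Phi\le C(1+{\cal H})$. It remains to bound $j\delta$, where
$\delta=\Phi_k-\E^\theta\Phi$, and we may assume $\delta>0$.

The conditional laws given $N$ are the same for $\gamma^\theta$ and for $\gamma$.
Since $\E^\theta N=k$ and $l\mapsto\Phi_l$ is nondecreasing,
$$\Cov^\theta(\Phi,N)=\E^\theta[(\Phi_N-\Phi_k)(N-k)]
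\ge\E^\theta|\Phi_N-\Phi_k|\ge\delta.$$
Moreover $\Phi_N$ and $\min(N,k)$ are nondecreasing functions of $N$, so their
covariance is nonnegative. Hence
$$\Cov^\theta(\Phi,N)\ge\E^\theta[(\Phi_N-\E^\theta\Phi)(N-k)_+]
\ge\frac\delta2\,\E^\theta|N-k|.$$
With (\ref{cphi}) and (\ref{bern}), these two bounds give
$\delta\le C/\sqrt{1+v(\theta)}$.

The derivative $v'(s)$ is the third central moment of $N$ under $\gamma^s$, so
$|v'|\le v$ by (F3). If $\theta\le1$, then $v\asymp v(\theta)$ on $[0,\theta]$, and
(\ref{jH}) gives $j^2\le Cv(\theta){\cal H}$. Thus $j\delta\le C\sqrt{\cal H}$. If
$\theta>1$, then $\int_0^{1/2}v\le2\int_{1/2}^1v$, so that
$j\le3\int_{1/2}^\theta v\le6{\cal H}$. Thus $j\delta\le C{\cal H}$.\qed

\noindent{\bf Proof of proposition \ref{main}.}--- Choose $l$ according to the law
of $N$, and then couple $x\sim\gamma_l$ with $x'\sim\gamma_k$ by Lemma \ref{int},
exchanging their roles if $l>k$. The unconditional law of $x$ is $\gamma$. Let
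$d=|k-l|$, and let $I_i$ be the open interval between $x_i$ and $x_i'$. By
interlacing, each $I_i$ contains at most $d$ points of $x$, and each real number
lies in at most $d$ of the $I_i$. The Cauchy--Schwarz inequality gives
$$(u(x_i)-u(x_i'))^2=|I_i\cap S|^2\le\rho(I_i)\int_{I_i}d\phi.$$
Call an open interval $I$ \emph{sparse} if it contains at most $\rho(I)/8$ points
of $x$. Let $R(t)$ be the supremum of $\rho(I)$ over the sparse intervals
containing $t$, with $R(t)=0$ if there is none. If $\rho(I_i)>8d$, then $I_i$ is
sparse, and $d\le\rho(I_i)\le R(t)$ for $t\in I_i$. Since all the differences
$x_i'-x_i$ have the same sign, we get
\begin{equation}\label{det}
|y(x)-y(x')|^2\le8(k-l)\big(\Phi(x')-\Phi(x)\big)+\int R(t)^2\,d\phi(t).
\end{equation}

Fix $t$ and an integer $p\ge1$. Suppose that a sparse interval containing $t$ has
$\rho$-mass in $[2p,2p+2)$. Then it contains one of the (at most two) minimal open
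intervals of mass $p$ with an endpoint at $t$. This deterministic interval
contains at most $(p+1)/4$ points of $x$. By Lemma \ref{count} and (F3), such an
event has probability at most $Ce^{-cp}$. Summing over $p$, we get
$\E R(t)^2\le C$ for all $t$. By (\ref{phi}), the last term of (\ref{det}) has
expectation at most $C$.

Since $\E N=n/2$ and $\E\Phi=0$, the first term has expectation
$$8\,\E[(k-N)(\Phi_k-\Phi_N)]=8\big(k-\tfrac n2\big)\Phi_k+8\Cov(\Phi,N).$$
Lemma \ref{key} finishes the proof.\qed

\subsection{Concentration inequalities}

Let $e_k\in\R^n$ be the vector whose first $k$ coordinates are $a$ and whose other
coordinates are $-a$. Then
\begin{equation}\label{snow}
|e_k-e_l|=2a\sqrt{|k-l|}.
\end{equation}
Put $\hat x=y(x)+e_N$. Its $i$-th coordinate is the point of $S$ nearest to $x_i$.
So $|x-\hat x|=D$ and $|\hat x_i|\le b$.

\medskip
\noindent{\bf Proof of theorem \ref{t1}.}--- We realize $X$ as $U\diag(x)U^*$, where
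$U$ is Haar distributed and independent of $x$. Let $F$ be $1$-Lipschitz. Then
$\bar F(z)=\E F(U\diag(z)U^*)$ is a $1$-Lipschitz function of $z\in\R^n$. Define
$$g(k)=\E\,\bar F(y(x)+e_k),\qquad\tilde g(k)=\E_k\,\bar F(y(x)+e_k).$$
By (\ref{snow}), $g\in{\cal G}$. With $\hat X=U\diag(\hat x)U^*$ we write
$$\begin{aligned}
F(X)-g(N)={}&\big[F(X)-F(\hat X)\big]+\big[F(\hat X)-\bar F(\hat x)\big]\\
&+\big[\bar F(\hat x)-\tilde g(N)\big]+\big[\tilde g(N)-g(N)\big].
\end{aligned}$$
Each of the four terms has subgaussian norm at most $C$, for the following
reasons.
\begin{enumerate}
\item The first is bounded in absolute value by $D$, and Lemma \ref{out} applies.
\item Given $x$, the second is a centered $2b$-Lipschitz function of $U$. We apply
(F2) and $b^2\le Cn$.
\item Given $N=k$, the third is a centered $1$-Lipschitz function of
$x\sim\gamma_k$. We apply (F1).
\item By Proposition \ref{main}, the square of the fourth is at most $C(1+L_N)$.
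The definition of $L_k$ gives $\P(L_N\ge s)\le e^{-s}$ for all $s\ge0$.
\end{enumerate}

Conversely, let $g\in{\cal G}$. The function $f(z)=\min_k\big(g(k)+|z-e_k|\big)$ is
$1$-Lipschitz on $\R^n$, and $f(e_k)=g(k)$ by (\ref{snow}). Let $z(X)$ be obtained
by projecting each ordered eigenvalue of $X$ on $[-a,a]$. By the
Hoffman--Wielandt inequality, the invariant function $F(X)=f(z(X))$ is
$1$-Lipschitz. We have $|F(X)-g(N)|\le|z(X)-e_N|\le D$, and Lemma \ref{out}
applies again.\qed

\noindent{\bf Proof of theorem \ref{t2}.}--- Let $v=\Var N$ and
$\tau=\sup_{g\in{\cal G}}\sg{g(N)-\E g(N)}$. Centering increases the subgaussian
norm by at most a factor $2$. So Theorem \ref{t1} gives
$$|\sigma(n,\mu)-\tau|\le C,$$
whether the supremum defining $\sigma$ is taken over all functions or over the
invariant ones.

By Proposition \ref{var}, $v\ge c$. For $g\in{\cal G}$ we have
$$\big(g(N)-g(\lfloor n/2\rfloor)\big)^2\le4a^2\big(|N-\tfrac n2|+1\big),$$
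and by (\ref{bern}) $|N-\frac n2|$ has exponential tails at the scale $\sqrt v$.
Hence $\tau^2\le Ca^2\sqrt v$. For the converse, take
$g(k)=2a\sqrt{(k-n/2)_+}$. This function belongs to ${\cal G}$, and
$\P(g(N)=0)\ge\frac12$. By the symmetry of $N$ and (\ref{bern}),
$$\tau^2\ge\Var g(N)\ge\tfrac12\E g(N)^2=a^2\,\E|N-\tfrac n2|\ge ca^2\sqrt v.$$
Finally, the invariant function $\tr X/\sqrt n$ is $1$-Lipschitz and has variance
$\alpha_n^2/n\ge\frac12$. So $\sigma^2\ge\frac12$, and altogether
$$\sigma(n,\mu)^2\asymp1+a^2\sqrt v.$$
The formula of the theorem follows from $a\asymp\mu/\sqrt n$ and Proposition
\ref{var}.

Each of the two conditions in the last assertion implies $\mu_n=O(\sqrt n)$. In
that case $\log(2+n/(1+\mu_n))$ has the order of $\log n$, and the formula shows
that the two conditions are equivalent.\qed

\end{document}
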